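# Exact Sampling From Independent Sets by Path Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Huber showed that coupling from the past, applied to a chain of Dyer and Greenhill, samples exactly from the hard core gas model in polynomial expected time when $\lambda \le 2/(\Delta-2)$. We give a simpler proof for the same algorithm. Once the chain is allowed to act on all sets of vertices, Huber's six-case bounding chain becomes a single rule: update two sets, then take their intersection and union. Its contraction follows from path coupling, and the boundary case $\lambda = 2/(\Delta-2)$ takes a few more lines. The proof also halves the constant in the quadratic bound.

## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices and maximum degree $\Delta$. A set of vertices is independent if it contains no edge. For $\lambda>0$, the hard core gas model gives each independent set $A$ the probability $\pi(A)=\lambda^{|A|}/Z_\lambda$, where $Z_\lambda$ makes the total 1.

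Dyer and Greenhill [3] introduced a Markov chain for $\pi$ that inserts, deletes and swaps vertices. They proved rapid mixing for $\lambda\le 2/(\Delta-2)$ by the path coupling method of Bubley and Dyer [1]. Huber [6] made this chain into an exact sampler using coupling from the past (CFTP), due to Propp and Wilson [10]. Other exact samplers have appeared since. The randomness recycler [4] takes linear time when $\lambda<4/(3\Delta-4)$, and a recent sampler for single vertices [11] works below the tree uniqueness threshold, with constants depending on $\Delta$ and $\lambda$.

Huber's proof builds a bounding chain in six cases, finds the drift in each case, and counts the vertices of each type against the edges at undetermined vertices. It treats $\lambda=2/(\Delta-2)$ with a theorem on supermartingales, proved by estimating return probabilities. The journal version [7] and the continuous version [8] use the same count of types, and prove only the case of strict inequality.

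As noted in [7], the chain is neither monotone nor anti-monotone. We observe that each *coordinate* of a step is one or the other, even when the step is extended to sets that are not independent. The images of the lower and upper bounds therefore determine the next bounds, and the number of undetermined vertices is exactly the Hamming distance between these images. This removes both the case-by-case construction and the count of types. What remains is Dyer and Greenhill's calculation for one disagreement. The idea adapts the cross-over construction for anti-monotone systems of Kendall [9] and of Häggström and Nelander [5]. A truncation replaces the supermartingale theorem.

**Theorem 1** *If $\lambda\le 2/(\Delta-2)$, then CFTP with Huber's bounding chain returns an exact sample from $\pi$ in expected time at most*

$$4\min\left\{\frac{2(1+\lambda)}{2-(\Delta-2)\lambda}\,n\log_2(2n),\ \ n^2(1+\lambda)\right\}.$$

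Theorem 1 of [6] is this statement with $2n^2(1+\lambda)$ as the second term. As there, time is counted in steps, each involving one vertex and its neighbors. We read the hypothesis as $(\Delta-2)\lambda\le2$, and the first term as infinite at equality. The proof below uses no outside results.

We write $N(v)$ for the set of neighbors of $v$, and $\rho(A,B)=|A\cup B|-|A\cap B|$ for Hamming distance. Set

$$p=\frac{\lambda}{1+\lambda},\qquad \delta=1-\frac{\Delta p}{2}=\frac{2-(\Delta-2)\lambda}{2(1+\lambda)},$$

so that the hypothesis of Theorem 1 is $\delta\ge0$.

## 2 Coupling From the Past

A step of the chain is the following random map $f$, which we define on every $A\subseteq V$.

> **Chain Step**
>
> **Choose** $v\in V$ uniformly
>
> **Choose** independently $K=0,1,2$ with probabilities $1-p,\ 3p/4,\ p/4$
>
> **if** $|A\cap N(v)|<K$, **set** $f(A)=(A\setminus N(v))\cup\{v\}$ (we say $A$ *accepts*)
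>
> **else set** $f(A)=A\setminus\{v\}$ (we say $A$ *rejects*)

This map preserves independence, and on independent sets it is the Dyer–Greenhill chain. An insertion has probability $p/n$, which is $\lambda$ times the probability $(1-p)/n$ of the reverse deletion. The only other change swaps $v$ for its unique neighbor in $A$. A swap preserves size and has the same probability $p/(4n)$ as its reverse. So detailed balance holds and $\pi$ is stationary.

CFTP needs a way to certify that a composition of these maps is constant.

### 2.1 The Bounding Chain

**Lemma 1** *If $L\subseteq A\subseteq U$, then $f(L)\cap f(U)\subseteq f(A)\subseteq f(L)\cup f(U)$.*

**Proof.** Enlarging $A$ can turn acceptance into rejection, but not the reverse. The vertex $v$ lies in $f(A)$ exactly when $A$ accepts, a decreasing condition on $A$. A neighbor of $v$ lies in $f(A)$ exactly when it lies in $A$ and $A$ rejects, an increasing condition. Any other vertex lies in $f(A)$ exactly when it lies in $A$. So at every vertex, the indicator of $f(A)$ is between the indicators of $f(L)$ and $f(U)$. $\square$

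Start from $(L_0,U_0)=(\emptyset,V)$ and repeat the following with independent copies of $f$.

> **Bounding Chain Step**
>
> **Set** $L_{t+1}=f(L_t)\cap f(U_t)$ and $U_{t+1}=f(L_t)\cup f(U_t)$

By Lemma 1, every trajectory driven by the same maps stays between $L_t$ and $U_t$. Let $\tau$ be the first time that $L_t=U_t$. From then on the two sets agree, and the composition of the maps used is constant.

**Remark.** This is the bounding chain of [6]. Color a vertex $\{1\}$ if it is in $L$, $\{0\}$ if it is outside $U$, and $\{0,1\}$ otherwise. If both sets accept, $v$ gets $\{1\}$ and its neighbors get $\{0\}$. If both reject, $v$ gets $\{0\}$. If only $L$ accepts, $v$ and its neighbors in $L$ get $\{0,1\}$. Sorting these outcomes by the colors around $v$ gives Huber's six cases. His Cases 2 and 5 leave a rejected $v$ unchanged, but it is then already $\{0\}$, since no outcome creates an edge between $L$ and $U$. We follow [7] in correcting the insertion and deletion rule misprinted in Case 1 of [6].

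The sampler uses independent copies $f_{-1},f_{-2},\dots$ of $f$, drawn when first needed and then reused.

> **CFTP**
>
> **For** $T=1,2,4,\dots$
>
> $\quad$ **Run** the bounding chain from $(\emptyset,V)$ with $f_{-T},\dots,f_{-1}$, in that order
>
> $\quad$ **if** the two final sets agree, **output** that set and stop

The next statement is the standard guarantee of Propp and Wilson [10]. We include its proof for completeness.

**Theorem 2** *If $E[\tau]<\infty$, then CFTP outputs a sample from $\pi$ after at most $4E[\tau]$ steps in expectation.*

**Proof.** A run of length $T$ fails with probability $q_T=P(\tau>T)$. This tends to 0, so almost surely there is an output $Y$. If the algorithm stops with a run of length $S\le T$, then $f_{-1}\circ\dots\circ f_{-S}$ is constant with value $Y$, and hence so is $f_{-1}\circ\dots\circ f_{-T}$. Applying the latter map to an independent draw from $\pi$ gives a set with law $\pi$ that equals $Y$ with probability at least $1-q_T$. Letting $T\to\infty$ shows that $Y$ has law $\pi$.

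The run of length $T\ge2$ is made only if the previous run fails, so its expected cost is at most $Tq_{T/2}\le4\sum_{T/4<t\le T/2}q_t$. The total is at most $1+4\sum_{t\ge1}q_t\le 4E[\tau]$, since $q_0=1$. $\square$

## 3 Analysis

Let $d_t=\rho(L_t,U_t)$, the number of undetermined vertices. The definition of the bounding chain gives

$$d_{t+1}=\rho\bigl(f(L_t),f(U_t)\bigr). \tag{1}$$

So we need only know how $f$ affects distances. This is the path coupling calculation of [3], which does not require the sets to be independent.

**Lemma 2** *For all $A,B\subseteq V$, we have $E[\rho(f(A),f(B))]\le(1-\delta/n)\,\rho(A,B)$.*

**Proof.** Join $A$ to $B$ by $\rho(A,B)$ changes of a single vertex. By the triangle inequality, it suffices to treat $B=A\cup\{w\}$ with $w\notin A$.

If $v\notin N(w)$, the two sets make the same decision. The distance then falls to 0 if $v=w$, and stays 1 otherwise.

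If $v\in N(w)$, let $m=|B\cap N(v)|\ge1$. When $K<m$, both sets reject and the distance stays 1. When $K>m$, both accept, which erases $w$, and the distance falls to 0. When $K=m$, only $A$ accepts and the images differ on $\{v\}\cup(B\cap N(v))$, so the distance rises by $m$. The expected change given $v$ is thus

$$m\,P(K=m)-P(K>m),$$

which equals $p/2$ for $m=1,2$ and 0 for $m\ge3$.

Averaging over $v$, the expected change is at most $(-1+\Delta p/2)/n=-\delta/n$. $\square$

Write $E_t$ for expectation given the first $t$ steps. By (1) and Lemma 2,

$$E_t[d_{t+1}]\le(1-\delta/n)\,d_t. \tag{2}$$

Each of our two bounds on $E[\tau]=\sum_{t\ge0}P(d_t>0)$ is now a telescoping sum. The first is a standard multiplicative drift estimate (see [2]). The second counts visits to each level, as Huber does, but by the truncation familiar from Tanaka's formula for local time.

**Theorem 3** *If $\delta>0$, then $E[\tau]\le(n/\delta)\log_2(2n)$. If $\delta\ge0$, then $E[\tau]\le n^2(1+\lambda)$.*

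**Proof.** Let $H(k)=\sum_{i=1}^k1/i$. For integers $a\ge1$ and $b\ge0$ we have $H(b)\le H(a)+(b-a)/a$. Together with (2) and the fact that $d_t$ is absorbed at 0, this gives

$$E[H(d_t)]-E[H(d_{t+1})]\ge\frac{\delta}{n}\,P(d_t>0).$$

Summing over $t$ yields $(\delta/n)E[\tau]\le H(n)\le1+\ln n\le\log_2(2n)$.

For the second bound, fix $j\in\{1,\dots,n\}$ and let $M_t=\min(d_t,j)$. By (2), we always have $E_t[M_{t+1}]\le\min(E_t[d_{t+1}],j)\le M_t$. When $d_t=j$, the value of $M_t$ cannot rise, and it falls by 1 if $K=0$ and $v\in U_t\setminus L_t$. That event has probability $j/(n(1+\lambda))$, so

$$E[M_t]-E[M_{t+1}]\ge\frac{j}{n(1+\lambda)}\,P(d_t=j).$$

Since $M_0=j$ and $M_t\ge0$, summing over $t$ yields $\sum_t P(d_t=j)\le n(1+\lambda)$. Summing over $j$ gives $E[\tau]\le n^2(1+\lambda)$. $\square$

Theorem 1 follows by putting these two bounds into Theorem 2.
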